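# Bounded Operator-Valued Feature Maps, the Curse of Dimensionality, and Indefinite Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines whether the basic guarantee of random Fourier features survives when the outputs lie in an infinite-dimensional Hilbert space. For a scalar kernel, a fixed uniform accuracy on the cube $[0,R]^n$ costs a number of features that is logarithmic in $R$ and nearly linear in $n$. We show that this fails for operator-valued kernels whose Fourier feature maps are bounded in the operator norm. Arbitrarily close to a separable kernel, for example the Gaussian kernel times the identity, there is a kernel for which every approximate feature map, Fourier or not, needs on the order of $R^n/\log R$ scalar functions or more. With $d$ outputs, the optimal number of Fourier features is of order exactly $\min\{R^n,\log(dR)\}$. On a fixed cube, the optimal rate of Fourier feature maps in the Gaussian case deteriorates to $D^{-\Theta(1/n)}$. We then show that the obstruction needs both positivity and non-commutativity. If the operator weights may be indefinite, or if the values of the kernel commute, then nearly linearly many random frequencies suffice, simultaneously for all kernels and all output spaces. The indefinite feature maps can be used directly in vector-valued least square regression.

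## 1. Introduction

The subject of this work is the number of features needed to approximate an operator-valued kernel. Random Fourier features (Rahimi and Recht, 2007) are useful because this number grows only logarithmically with the diameter of the input domain and nearly linearly with its dimension (see also Sriperumbudur and Szabó, 2015).

Brault et al. (2016) and Minh (2016) extended the method to operator-valued kernels. Minh allows outputs in a Hilbert space, constructs bounded feature maps, and proves uniform convergence when the operator weight is bounded in the Hilbert–Schmidt norm. In infinite dimensions this hypothesis excludes even a scalar kernel times the identity. The natural hypothesis is boundedness in the operator norm. We ask whether it is enough, if one may choose the frequencies, the weights, and even the form of the feature map in the best possible way.

**Our contributions.**

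1. *Firstly*, we show that it is not enough. At a fixed accuracy, the cost can grow like the *volume* of the domain. This holds for arbitrary feature maps, for sums of separable kernels, and for arbitrarily small perturbations of a separable kernel (Theorem 1).
2. *Secondly*, we determine the optimal number of Fourier features, up to constants, as a function of the output dimension and the size of the domain (Corollary 2).
3. *Thirdly*, we show that Fourier feature maps have no dimension-free rate on any fixed cube (Theorem 3).
4. *Fourthly*, we restore a dimension-free rate, with no trace or compactness assumption, by allowing an indefinite inner product on the feature space (Theorem 4). We apply this to learning in Corollary 5.

**Related work.** The uniform bound of Brault et al. (2016) contains the logarithm of the output dimension, and that of Minh (2016) contains a Hilbert–Schmidt norm. The learning guarantees of Lanthaler and Nelsen (2023) and Nguyen and Mücke (2026) allow infinite-dimensional outputs but concern trace class kernels.

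A logarithm of the dimension is known to be necessary when given matrices are averaged or reweighted by scalars (Ivanov et al., 2020; Cheng and Wu, 2026). Those lower bounds do not apply here, since our weights are arbitrary operators. In fact, Theorem 4 shows that no diagonal example can give our lower bound. Refitting scalar weights on random features goes back to Rahimi and Recht (2008) and Bach (2017).

Several of our tools come from other areas. Lemma 9 is the pretty good measurement argument of Barnum and Knill (2002) and König and Terhal (2008). The use of one register for each argument of an arbitrary function, in Lemma 7, is close in spirit to a construction of Potechin (2017). The proof of Theorem 3 adapts the Feynman–Kitaev clock (Kitaev et al., 2002). The proof of Theorem 1(ii) uses Lewis weights (Lewis, 1978; Cohen and Peng, 2015).

**Organization.** Section 2 fixes the setting. Section 3 contains the main results, and Section 4 applies them to regression. The proofs are collected in Appendix A.

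## 2. Background

Let $\mathcal H$ be a separable complex Hilbert space. We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace, and Hilbert–Schmidt norms. Unless stated otherwise, $c,C,C_0,C_1$ are positive absolute constants, and $D\ge1$ is an integer.

**Assumption 1.** The probability measure $\rho$ on $\mathbb R^n$ has a density bounded by $b^n$, and $\mathbf m_1=\int\|\omega\|\,d\rho(\omega)<\infty$.

We write $k_0(x)=\int e^{-i\langle\omega,x\rangle}d\rho(\omega)$ for the associated scalar positive definite function. The density is bounded whenever $k_0$ is integrable.

**Bounded feature maps.** For $0<\delta\le1$, let $\mathcal K_\delta$ be the class of functions
$$
k(x)=\int_{\mathbb R^n}e^{-i\langle\omega,x\rangle}\tilde\mu(\omega)\,d\rho(\omega),\qquad \tilde\mu(\omega)=\tilde\mu(\omega)^*,\quad\|\tilde\mu(\omega)-I\|\le\delta. \tag{1}
$$
Measurability and integrals are understood in the weak sense. The kernel $K(x,t)=k(x-t)$ is positive definite, with bounded Fourier features $e^{i\langle\omega,x\rangle}\tilde\mu(\omega)^{1/2}$.

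Up to a scalar factor, $\mathcal K_1$ consists of all kernels having bounded features with respect to $\rho$. For small $\delta$, the class is a small neighborhood of the separable kernel $k_0I$.

**Fourier approximations.** A *$D$-term approximation* is a function
$$
\hat k_D(x)=\sum_{j=1}^De^{-i\langle\omega_j,x\rangle}A_j,\qquad\omega_j\in\mathbb R^n,\quad A_j=A_j^*\in\mathcal L(\mathcal H).
$$
It factors as
$$
\hat k_D(x-t)=\hat\Phi_D(x)^*J\hat\Phi_D(t),\qquad\hat\Phi_D(x)=\big(e^{i\langle\omega_j,x\rangle}|A_j|^{1/2}\big)_{j=1}^D,\quad J=\bigoplus_{j=1}^D\operatorname{sgn}A_j. \tag{2}
$$
We call it *positive* if all $A_j\ge0$. In that case $J$ can be dropped, and $\hat\Phi_D$ is an ordinary feature map. Every Monte Carlo approximation, from any factorization of the spectral measure of $k$, is positive. Put
$$
\|k\|_R=\sup_{x\in[-R,R]^n}\|k(x)\|,\qquad e_D^+(k,R)=\inf\{\|\hat k_D-k\|_R:\ \hat k_D\text{ positive}\}.
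$$
Thus $\|\hat k_D-k\|_R$ is the uniform error of the kernel on $[0,R]^n\times[0,R]^n$.

**Arbitrary feature maps.** A feature map has *length* $D$ if $\Phi(x)=\sum_{j=1}^D\phi_j(x)\Psi_j$. Here the $\phi_j$ are arbitrary scalar functions, and the $\Psi_j$ are arbitrary bounded operators from $\mathcal H$ to a Hilbert space. There is no restriction on their ranks.

## 3. Approximation of Kernels with Bounded Feature Maps

We first prove the lower bounds, and then show which relaxations remove them.

### 3.1 First Main Result: The Curse of Dimensionality

**Theorem 1 (Volume Lower Bound).** *Let $\rho$ satisfy Assumption 1, let $0<\delta\le1$, and put $\epsilon_\delta=(\delta/30)^5$. On $\mathcal H=\ell^2$ there is a function $k\in\mathcal K_\delta$ with the following properties for all $R>0$ and all $D$.*

*(i) If $e_D^+(k,R)\le\epsilon_\delta$, then*
$$
D\ge\left(\frac{cR}{n^2b\log(2/\delta)}\right)^n.
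$$

*(ii) Let $K'$ be any positive definite kernel on $[0,R]^n$ with $\sup_{x,t}\|K'(x,t)-k(x-t)\|\le\epsilon_\delta$. Suppose that $K'$ has a feature map of length $D$, or that its values lie in a linear space of dimension at most $D$. Then*
$$
D\ge\frac{c\,\delta^{10}}{n\log(2+\mathbf m_1R)}\left(\frac{c\,\delta^6R}{n^3b}\right)^n.
$$

*Moreover, $\tilde\mu$ is even and has real entries in the standard basis.*

The kernel $K'$ need not be shift-invariant. Part (ii) covers every sum of $D$ separable kernels, that is, the linear model of coregionalization (Álvarez et al., 2012). If $\rho$ is symmetric, the last sentence of the theorem places $k$ in the real cosine setting of Minh (2016).

The order $R^n$ is attained. More precisely, let $\mathcal N(d,R)$ be the least $D$ such that $e_D^+(k,R)\le\epsilon$ for every $k\in\mathcal K_\delta$ on a space of dimension $d$.

**Corollary 2 (Optimal Number of Fourier Features).** *Fix $\rho$, $\delta$, and $0<\epsilon\le\epsilon_\delta$. For all $R\ge2$ and $1\le d\le\infty$,*
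$$
\mathcal N(d,R)\asymp\min\{R^n,\ \log(dR)\},
$$
*with constants depending only on $n,\rho,\delta,\epsilon$.*

The better of Monte Carlo sampling and a regular frequency grid is therefore optimal. In particular, no choice of frequencies and positive weights removes the term $\log d$ from the bound of Brault et al. (2016).

We next fix the domain and let the accuracy vary.

**Theorem 3 (Rate on a Fixed Cube).** *Under Assumption 1, there is $k\in\mathcal K_1$ on $\ell^2$ such that, for all $R>0$ and all $D$,*
$$
e_D^+(k,R)\ge c\left(1+\frac{n^2b\,D^{1/n}}{R}\right)^{-3}.
$$
*Conversely, for every $k\in\mathcal K_1$, every $a>0$, and every $D\ge2^n$,*
$$
e_D^+(k,R)\le9na^2R^2D^{-2/n}+2\rho\big(\mathbb R^n\setminus[-a,a]^n\big). \tag{3}
$$

**Example 1 (Gaussian kernel).** Let $\rho=\mathcal N(0,I_n)$, so that $b=(2\pi)^{-1/2}$ and $\mathbf m_1\le\sqrt n$. On a cube of side $C_\delta n^3$, with $C_\delta$ depending only on $\delta$, Theorem 1 forces every feature map of accuracy $\epsilon_\delta$ to have length at least $2^n$.

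On the unit cube, the worst-case error of Fourier feature maps over $\mathcal K_1$ lies between $D^{-3/n}$ and $D^{-2/n}\log D$, up to constants depending on $n$. The Monte Carlo rate $D^{-1/2}$ is thus unattainable for $n\ge7$.

**The mechanism.** Place one copy of $\mathbb C^2$ at each frequency, and let $T_\omega$ translate these copies. Let $X$ flip the copy at the origin. Let $Z$ be the product of the sign operators over the set $S$ of frequencies used by an approximation. Then $T_\omega XT_\omega^*$ anticommutes with $Z$ for $\omega\in S$ and commutes with it otherwise. Hence
$$
\|T_\omega X+ZT_\omega\|=\sqrt2\ \text{ on }S,\qquad\|T_\omega X+ZT_\omega\|=2\ \text{ off }S.
$$
The operator inside the norm is *linear* in $T_\omega$, so its Fourier coefficients have bounded total size however complicated $S$ is. This gives a stable linear inequality that every positive approximation supported on $S$ satisfies and that a suitable kernel violates. Lemma 7 carries out the construction on $\mathbb R^n$.

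### 3.2 Second Main Result: Dimension-Free Convergence with Indefinite Weights

**Theorem 4 (Uniform Convergence).** *Assume only that $\mathbf m_1<\infty$. Draw $\omega_1,\dots,\omega_D$ independently from $\rho$. For $0<\beta<1$, put*
$$
\eta=C\sqrt{\frac{n\log(2+\mathbf m_1RD)+\log(1/\beta)}{D}}.
$$
*With probability at least $1-\beta$, the following holds simultaneously for all $\mathcal H$, all $\delta$, and all $k\in\mathcal K_\delta$. On these frequencies there exist*

*(i) self-adjoint weights with $\|\hat k_D-k\|_R\le2\delta\sqrt\eta+\eta$;*

*(ii) positive weights with $\|\hat k_D-k\|_R\le\delta^2/2+3\eta$;*

*(iii) positive weights with $\|\hat k_D-k\|_R\le4\eta$, provided that the operators $k(x)$ commute.*

The frequencies are those of the scalar kernel $k_0$. The weights solve a convex feasibility problem, and in general they differ from the Monte Carlo weights $\tilde\mu(\omega_j)/D$.

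**Comparison with the lower bounds.** Consider the Gaussian case on the cube of side $C_\delta n^3$, at accuracy $\epsilon_\delta$. The kernel of Theorem 1 needs $2^n$ positive terms, while $O_\delta(n\log(n+1))$ indefinite terms suffice.

Part (ii) shows that the accuracy in Theorem 1 has to depend polynomially on $\delta$. Positive weights reach an error of order $\delta^2$ cheaply, whereas an error of order $\delta^5$ has exponential cost.

## 4. Vector-Valued Learning with Indefinite Feature Maps

The factor $J$ in (2) does not obstruct regularized least square regression. Let $(x_i,y_i)_{i=1}^l$ be data in $[0,R]^n\times\mathcal H$, and let $\gamma>0$. In the reproducing kernel Hilbert space $\mathcal H_K$, define
$$
f_\gamma=\operatorname*{argmin}_{f\in\mathcal H_K}\ \frac1l\sum_{i=1}^l\|y_i-f(x_i)\|^2+\gamma\|f\|_{\mathcal H_K}^2.
$$
Write $\mathbf y=(y_i)_{i=1}^l$ and $\hat\Phi_D(\mathbf x)=[\hat\Phi_D(x_1),\dots,\hat\Phi_D(x_l)]$.

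**Corollary 5 (Least Square Regression).** *Let $k\in\mathcal K_1$ and $\|\hat k_D-k\|_R\le\epsilon\le\gamma/2$. Then*
$$
\mathbf h=\big(J\hat\Phi_D(\mathbf x)\hat\Phi_D(\mathbf x)^*+l\gamma I\big)^{-1}J\hat\Phi_D(\mathbf x)\mathbf y\in\mathcal H^D
$$
*is well defined, and*
$$
\sup_{x\in[0,R]^n}\|\hat\Phi_D(x)^*\mathbf h-f_\gamma(x)\|\le\frac{2\epsilon}{\gamma}\Big(1+\frac2\gamma\Big)\max_i\|y_i\|.
$$

The system for $\mathbf h$ has $D\times D$ operator blocks. By Theorem 4(i), $D$ can be taken of order $n\epsilon^{-4}$ up to logarithms, independently of $l$ and $\mathcal H$. The proof is the usual perturbation argument (Cortes et al., 2010).

## 5. Conclusion and Future Work

We have shown that a bounded feature map does not make an operator-valued kernel cheap to approximate by positive definite kernels, although it does make it cheap to approximate by indefinite ones. Some additional hypothesis, such as the Hilbert–Schmidt bound of Minh (2016) or commutativity, is therefore needed for any method that produces ordinary feature maps.

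The lower bounds concern uniform approximation of the kernel and do not bound statistical risk. By Corollary 2, they necessarily involve a very large or infinite output dimension.

Three exponents remain open. We do not know where the optimal exponent in Theorem 3 lies between $2/n$ and $3/n$, where the threshold lies between $\delta^2$ and $\delta^5$, or whether the rate $D^{-1/4}$ in Theorem 4(i) can be improved.

## Appendix A. Proofs of Main Mathematical Results

**Normalization.** Replace $\omega$ by $\omega/\mathbf m_1$ and $x$ by $\mathbf m_1x$. This multiplies both $R$ and $b$ by $\mathbf m_1$, so we may assume $\mathbf m_1=1$. (Theorem 4 is trivial when $\mathbf m_1=0$.) Markov's inequality then gives $\rho([-2,2]^n)\ge1/2$. Under Assumption 1, it follows that $b\ge1/8$.

**Matrix Bernstein inequality.** We use the following case of Tropp (2012, Theorem 1.6). Let $Y$ be a random complex $p\times p$ matrix such that $\|Y\|$, $\|\mathbb EY^*Y\|$, and $\|\mathbb EYY^*\|$ are at most $V$. The average $\bar Y$ of $s$ independent copies satisfies
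$$
\mathbb P(\|\bar Y-\mathbb EY\|>\tau)\le2p\exp\big(-s\tau^2/(4V)\big),\qquad0<\tau\le1. \tag{4}
$$

### A.1 Test functions

Let $F(\omega)=\sum_xe^{-i\langle\omega,x\rangle}B_x$ be a finite sum with matrix coefficients. Put $\|F\|_A=\sum_x\|B_x\|_1$, and call $\{x:B_x\ne0\}$ the *Fourier support* of $F$.

**Lemma 6.** *Let $\mathcal H$ be finite-dimensional, let $k$ be as in (1), and let $F$ have Hermitian values on $\mathcal H$. If $\hat k_D$ is positive and $F(\omega_j)\ge0$ at all its frequencies, then*
$$
-\int\operatorname{tr}(F\tilde\mu)\,d\rho\le\|F\|_A\max_x\|\hat k_D(x)-k(x)\|,
$$
*where $x$ ranges over the Fourier support of $F$.*

**Proof of Lemma 6.** We have
$$
\sum_x\operatorname{tr}\big(B_x(\hat k_D(x)-k(x))\big)=\sum_j\operatorname{tr}(F(\omega_j)A_j)-\int\operatorname{tr}(F\tilde\mu)\,d\rho,
$$
and the sum over $j$ is non-negative. ∎

For a given $D$, set
$$
m=\lceil48\pi bD^{1/n}\rceil\le160\,bD^{1/n},\qquad M=C_0n^2m,\qquad N=M^n2^{m^n}, \tag{5}
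$$
where the integer $C_0$ is chosen in the next proof.

**Lemma 7.** *There is a family of $2^{m^n}$ matrix functions on $\mathbb C^N$ of the form*
$$
L(\omega)=T_\omega X+ZT_\omega,\qquad T_\omega=\sum_{p\in\{0,\dots,M-1\}^n}e^{-i\langle\omega,p\rangle}E_p,
$$
*where $X,Z$ are Hermitian contractions and the $E_p$ are mutually orthogonal projections with sum $I$, having the following property. For any $\omega_1,\dots,\omega_D\in\mathbb R^n$, some member of the family satisfies*

*(a) $\|L(\pm\omega_j)\|\le\sqrt2$ for all $j$;*

*(b) on a set of $\rho$-measure at least $1/4$, the singular values $s_i$ of $L(\omega)$ obey*
$$
\frac1N\sum_{i=1}^N\max\{1,s_i/\sqrt2\}\ge\frac65.
$$

**Proof of Lemma 7.** *Construction.* Divide the torus $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, with normalized Haar measure, into $m^n$ equal cubes. Let $[y]=\lfloor my/2\pi\rfloor\in\mathbb Z_m^n$ be the index of the cube containing $y$. For all $y$ and $\omega$,
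$$
[y]-[y-\omega]\in\mathcal S(\omega):=[\omega]+\{0,1\}^n. \tag{6}
$$

The family is indexed by the subsets $S\subset\mathbb Z_m^n$. Let $\mathcal Q=\bigotimes_{\alpha\in\mathbb Z_m^n}\mathbb C^2$. Let $X_\alpha$ act as $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ on the factor $\alpha$. Let $Z_{\alpha'}$ act as $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ on each factor $\alpha$ with $\alpha'-\alpha\in S$. Both act as the identity on the remaining factors.

These are Hermitian unitaries. If $\alpha'-\alpha\in S$, they anticommute, and $(X_\alpha+Z_{\alpha'})^2=2I$. Otherwise they commute and their product has trace zero. In that case $|X_\alpha+Z_{\alpha'}|$ has the eigenvalues $0$ and $2$ with equal multiplicity.

On $L^2(\mathbb T^n;\mathcal Q)$, let $E_p$ be the projection onto $e^{i\langle p,\cdot\rangle}\mathcal Q$. Put $E=\sum_{p\in\{0,\dots,M-1\}^n}E_p$, which has rank $N$. Let $X$ and $Z$ be the compressions to the range of $E$ of multiplication by $X_{[y]}$ and by $Z_{[y]}$.

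Translation $f\mapsto f(\cdot-\omega)$ commutes with $E$ and equals $T_\omega$ on its range. Consequently
$$
L(\omega)T_\omega^*=EYE,\qquad\text{where $Y$ is multiplication by }Y(y)=X_{[y-\omega]}+Z_{[y]}.
$$

*Proof of (a).* Choose $S=\bigcup_j\big(\mathcal S(\omega_j)\cup\mathcal S(-\omega_j)\big)$. For $\omega=\pm\omega_j$, relation (6) gives $Y^2=2I$. Hence $\|L(\omega)\|\le\sqrt2$.

*Proof of (b).* The set $\mathcal S(\omega)$ meets $S$ for at most $2D\cdot3^n$ values of $[\omega]$. The cube $[-2,2]^n$ embeds in the torus, so the corresponding points of this cube have $\rho$-measure at most
$$
2D\,3^n(2\pi b/m)^n\le2\cdot8^{-n}\le1/4.
$$
Thus $\mathcal S(\omega)\cap S=\emptyset$ on a set of measure at least $1/4$. Fix such an $\omega$.

Put $V_\pm=I\pm Y/\sqrt2$, and recall that $\frac12(|1+s|+|1-s|)=\max\{1,|s|\}$. The compression of a multiplication operator has trace equal to $N$ times the mean normalized trace of its symbol. By (6),
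$$
\frac1{2N}\sum_\pm\operatorname{tr}(E|V_\pm|E)=\frac{1+\sqrt2}2.
$$
Testing $EV_\pm E$ against the contraction $E(\operatorname{sgn}V_\pm)E$ gives
$$
\|EV_\pm E\|_1\ge\operatorname{tr}(E|V_\pm|E)-\sqrt N\,\|EV_\pm(I-E)\|_2=\operatorname{tr}(E|V_\pm|E)-\tfrac12\sqrt N\,\|EY-YE\|_2.
$$

The commutator has the integral kernel $\mathcal D(y-y')(Y(y')-Y(y))$, where $\mathcal D(u)=\sum_pe^{i\langle p,u\rangle}$. Let $y$ be uniform, let $u$ be independent with density $|\mathcal D|^2/M^n$, and put $\zeta=\mathbb P([y]\ne[y-u])$. The difference $Y(y-u)-Y(y)$ has norm at most $4$, and it vanishes outside an event of probability $2\zeta$. Hence $\|EY-YE\|_2^2\le32N\zeta$, and
$$
\frac1N\sum_i\max\{1,s_i/\sqrt2\}=\frac1{2N}\sum_\pm\|EV_\pm E\|_1\ge\frac{1+\sqrt2}2-\sqrt{8\zeta}.
$$

Each coordinate $u_l\in[-\pi,\pi]$ has the Fejér density, which is at most $\pi^2/(Mu_l^2)$ with respect to $du_l/2\pi$. Thus $\mathbb P(|u_l|>h)\le\pi/(Mh)$, and
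$$
\zeta\le n\min_{h>0}\Big(\frac{mh}{2\pi}+\frac{\pi}{Mh}\Big)=n\sqrt{\frac{2m}M}=\sqrt{\frac2{C_0}}.
$$
Since $(1+\sqrt2)/2>6/5$, a large absolute constant $C_0$ gives (b). ∎

### A.2 The lower bounds

**Proposition 8.** *For every $D$ there is $k^{(D)}\in\mathcal K_\delta$ on a space of finite dimension $d_D$, with $\tilde\mu$ real and even, such that every positive $D$-term approximation has error greater than $3\epsilon_\delta$ at some $x\in\mathbb Z^n$ with*
$$
\|x\|_\infty\le R_D:=C_1n^2b\log(2/\delta)\,D^{1/n}.
$$
*Moreover, $\log d_D\le C'D$, where $C'$ depends only on $n,b,\delta$.*

**Proof of Proposition 8.** For each member $L$ of the family in Lemma 7, put
$$
F_1(\omega)=\frac1{2N}\begin{pmatrix}I&L(\omega)/\sqrt2\\L(\omega)^*/\sqrt2&I\end{pmatrix}.
$$
Its eigenvalues are $(1\pm s_i/\sqrt2)/(2N)$. Hence $\operatorname{tr}F_1=1$ everywhere, $F_1\ge0$ wherever $\|L\|\le\sqrt2$, and $\|F_1\|_1\ge6/5$ on the set in (b).

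The coefficients $E_pX+ZE_p$ of $L$ have trace norm at most $2\operatorname{rank}E_p$. Therefore $\|L\|_A\le2N$ and
$$
\|F_1\|_A\le1+\sqrt2<(6/5)^5.
$$

Let $r$ be the least even integer with $(6/5)^r\ge16/\delta$, so that $(6/5)^r<24/\delta$. Define
$$
F_2(\omega)=\tfrac12\big(F_1(\omega)^{\otimes r}+F_1(-\omega)^{\otimes r}\big),\qquad F=\frac12\begin{pmatrix}\operatorname{Re}F_2&-\operatorname{Im}F_2\\\operatorname{Im}F_2&\operatorname{Re}F_2\end{pmatrix},
$$
where the real and imaginary parts are taken entrywise.

Test $F_2(\omega)$ against $(\operatorname{sgn}F_1(\omega))^{\otimes r}$. The second summand contributes an even power of a real number, so $\|F_2(\omega)\|_1\ge\frac12\|F_1(\omega)\|_1^r$.

The function $F$ is real symmetric and even, and a constant unitary conjugates it to $\frac12(F_2\oplus\overline{F_2})$. Thus $\operatorname{tr}F=1$ and $\|F\|_A<(24/\delta)^5$. Its Fourier support lies in $\mathbb Z^n\cap[-rM,rM]^n$.

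Associate with $L$ the kernel (1) having $\tilde\mu=I-\delta\operatorname{sgn}F$. Let $k^{(D)}$ be the direct sum of these kernels over the whole family.

Given a positive $D$-term approximation of $k^{(D)}$, choose $L$ for its frequencies by Lemma 7, and compress to the corresponding summand. Compression preserves positivity and does not increase the error. By (a), $F(\omega_j)\ge0$ for all $j$. By (b),
$$
\int\operatorname{tr}(F\tilde\mu)\,d\rho=1-\delta\int\|F\|_1\,d\rho\le1-\frac\delta8\Big(\frac65\Big)^r\le-1.
$$
Lemma 6 gives an error greater than $(\delta/24)^5>3\epsilon_\delta$.

Finally, $r\le C\log(2/\delta)$ and $d_D=2^{m^n+1}(2N)^r$. The bounds on $R_D$ and $d_D$ follow from (5). ∎

**Proof of Theorem 1.** Take $k=\bigoplus_{D\ge1}k^{(D)}$. By compression, the error bound of Proposition 8 holds for $k$ and every $D$. If $e_D^+(k,R)\le\epsilon_\delta$, then $R<R_D$. This proves (i).

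For (ii), we convert $K'$ into a positive Fourier approximation. Write $\epsilon=\epsilon_\delta$, and put
$$
R'=\frac{\epsilon R}{2n},\qquad\Xi=\mathbb Z^n\cap[-R',R']^n.
$$

*Step 1: averaging.* Let $Q=\lfloor R\rfloor+1$, $W=\{0,\dots,Q-1\}^n$, and $\Theta=\frac\pi Q\{0,\dots,2Q-1\}^n$. Since $K'$ is positive definite,
$$
A(\theta)=\frac1{|\Theta||W|}\sum_{x,t\in W}e^{i\langle\theta,x-t\rangle}K'(x,t)\ge0,\qquad\theta\in\Theta.
$$
For $z\in\Xi$, orthogonality of characters gives
$$
k'(z):=\sum_{\theta\in\Theta}e^{-i\langle\theta,z\rangle}A(\theta)=\frac1{|W|}\sum_{x,t\in W,\ x-t=z}K'(x,t).
$$
The last sum has between $(1-nR'/R)|W|$ and $|W|$ terms. Since $\|k(z)\|\le2$, we obtain
$$
\|k'(z)-k(z)\|\le2\epsilon\quad(z\in\Xi),\qquad\|k'(0)\|\le3.
$$

*Step 2: sampling.* Put $\tau=\epsilon/6$ and $s=\lceil4D\tau^{-2}\log(4|\Theta|^2)\rceil$. Draw $\theta_1,\dots,\theta_s$ independently from a probability $\nu$ on $\Theta$, and form the positive approximation
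$$
\hat k_s(z)=\frac1s\sum_{j=1}^se^{-i\langle\theta_j,z\rangle}\frac{A(\theta_j)}{\nu(\theta_j)}.
$$
We claim that, for a suitable $\nu$, we have $\|\hat k_s-k'\|\le\epsilon$ on $\Xi$ with positive probability. We may assume that $A$ is not identically zero, since otherwise the zero approximation serves. Note that $|\Xi|\le|\Theta|$. In both cases below, replacing $D$ by a smaller actual dimension only improves the estimates.

*Case 1: $K'$ has a feature map $\sum_j\phi_j\Psi_j$ of length $D$.* After a change of basis, the $\phi_j$ are orthonormal for the uniform probability on $W$, and $D\le|W|$. Then $A(\theta)=\sum_{i,j}a_{ij}(\theta)\Psi_i^*\Psi_j$, where
$$
a_{ij}(\theta)=\frac{\overline{\hat\phi_i(\theta)}\,\hat\phi_j(\theta)}{|\Theta||W|},\qquad\hat\phi_j(\theta)=\sum_{t\in W}e^{-i\langle\theta,t\rangle}\phi_j(t).
$$
The matrices $a(\theta)$ are positive, and they sum to $I_D$ by Parseval's identity. In particular, $\|\sum_j\Psi_j^*\Psi_j\|=\|k'(0)\|\le3$. It follows that $\|\sum_{i,j}h_{ij}\Psi_i^*\Psi_j\|\le3\|h\|$ for every matrix $h$.

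Take $\nu(\theta)=\operatorname{tr}a(\theta)/D$. Apply (4), with $p=V=D$, to $e^{-i\langle\theta,z\rangle}a(\theta)/\nu(\theta)$, and take a union bound over $z\in\Xi$. With positive probability, the error is at most $3\tau$ on $\Xi$.

*Case 2: the values of $K'$ lie in a space of dimension $D$.* The self-adjoint elements of that space form a real space of dimension at most $D$. Hence the functions $\theta\mapsto\langle v,A(\theta)v\rangle$ span a real space $\mathcal G$ of dimension at most $D$, which we take to equal $D$. Discard the points at which all of $\mathcal G$ vanishes.

Choose a basis $g_1,\dots,g_D$ of $\mathcal G$ of maximal absolute determinant, subject to $\sum_\theta\nu(\theta)=1$, where $\nu=(\sum_ig_i^2)^{1/2}$. The Lagrange condition is $D\sum_\theta g_ig_j/\nu=\delta_{ij}$. It implies that
$$
\Pi(\theta,\theta')=\frac{D\sum_ig_i(\theta)g_i(\theta')}{\nu(\theta)\nu(\theta')}
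$$
satisfies
$$
|\Pi|\le D,\qquad\sum_\theta\nu(\theta)\Pi(\theta,\theta')^2=D,\qquad\frac{g(\theta)}{\nu(\theta)}=\sum_{\theta'}\Pi(\theta,\theta')g(\theta')\quad(g\in\mathcal G).
$$

Apply (4), with $p=1$ and $V=D$, to $e^{-i\langle\theta,z\rangle}\Pi(\theta,\theta')$. With positive probability, the deviation is at most $\tau$ for all pairs $(z,\theta')$. For a unit vector $v$, the last identity then gives
$$
|\langle v,(\hat k_s(z)-k'(z))v\rangle|\le\tau\sum_{\theta'}\langle v,A(\theta')v\rangle\le3\tau.
$$
The operator norm is at most twice the numerical radius, so the error is at most $6\tau=\epsilon$. This proves the claim.

*Step 3: conclusion.* We have a positive $s$-term approximation of $k$ with error at most $3\epsilon$ on $\Xi$. Proposition 8 forces $R'<R_s$, and hence $s\ge(c\delta^6R/(n^3b))^n$. Since $s\le CD\epsilon^{-2}n\log(2+R)$, part (ii) follows. ∎

**Proof of Theorem 3.** *Lower bound.* We shrink the Fourier support by splitting $T_\omega$ into $\ell$ equal steps. Fix $D$, a member $L$ of the family in Lemma 7, and an integer $\ell\ge1$. Put $U=T_{\omega/\ell}\oplus T_{\omega/\ell}$.

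Consider vectors $\xi=(v,w,u_1,\dots,u_{\ell-1})$ with $v,w\in\mathbb C^N$ and $u_t\in\mathbb C^{2N}$. Set $u_0=(Xv,v)$ and $u_\ell=(w,Zw)$, so that $\langle u_\ell,U^\ell u_0\rangle=\langle w,L(\omega)v\rangle$. Define a Hermitian matrix $F(\omega)$ by
$$
\langle\xi,F(\omega)\xi\rangle=\sqrt2\big(\|v\|^2+\|w\|^2\big)-\|u_0\|^2-\|u_\ell\|^2+\ell\sum_{t=1}^\ell\|u_t-Uu_{t-1}\|^2.
$$
Its Fourier support lies in $[-M/\ell,M/\ell]^n$.

Each map $P_t:\xi\mapsto u_t$ has norm at most $\sqrt2$. Thus $P_t^*P_t$ and $P_t^*UP_{t-1}$ have $A$-norm at most $4N$. Expanding the squares gives
$$
\|F\|_A\le2\sqrt2N+8N+16N\ell^2\le27N\ell^2.
$$

We have $u_\ell-U^\ell u_0=\sum_tU^{\ell-t}(u_t-Uu_{t-1})$. By the Cauchy–Schwarz inequality,
$$
\langle\xi,F\xi\rangle\ge\sqrt2\big(\|v\|^2+\|w\|^2\big)-2\operatorname{Re}\langle w,Lv\rangle. \tag{7}
$$
The matrix $F_0$ of the right-hand side has eigenvalues $\sqrt2\pm s_i$. Hence $F\ge0$ wherever $\|L\|\le\sqrt2$.

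Equality holds in (7) when $u_t=(1-t/\ell)U^tu_0+(t/\ell)U^{t-\ell}u_\ell$. This defines a linear map $\Gamma:(v,w)\mapsto\xi$ with $\Gamma^*F\Gamma=F_0$ and $\|\Gamma\|^2\le2\ell$. Write $F_-$ for the negative part of $F$, and let $P$ project onto the negative spectral subspace of $F_0$. On the set in Lemma 7(b),
$$
\frac{\sqrt2N}5\le\operatorname{tr}(F_0)_-=-\operatorname{tr}(F\,\Gamma P\Gamma^*)\le2\ell\operatorname{tr}F_-.
$$
Thus $\operatorname{tr}F_-\ge N/(8\ell)$ on that set.

Let $k$ be the direct sum, over all $D$, $L$, and $\ell$, of the kernels with $\tilde\mu=I-\operatorname{sgn}F$. Given $R$ and a positive $D$-term approximation, choose $L$ by Lemma 7 and take $\ell=\lceil M/R\rceil$. On the corresponding summand,
$$
-\int\operatorname{tr}(F\tilde\mu)\,d\rho=2\int\operatorname{tr}F_-\,d\rho\ge\frac N{16\ell}.
$$
Lemma 6 gives an error of at least $1/(432\,\ell^3)$ on $[-R,R]^n$. The lower bound follows from (5).

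*Upper bound.* Put $q=\lfloor D^{1/n}\rfloor-1\ge D^{1/n}/3$. Let the $\omega_j$ be the $(q+1)^n$ points of the regular grid in $[-a,a]^n$, with multilinear interpolation weights $\lambda_j\ge0$. Set $A_j=\int_{[-a,a]^n}\lambda_j\tilde\mu\,d\rho$, which is positive.

For $x\in[-R,R]^n$, linear interpolation of each factor $e^{-i\omega_lx_l}$ has error at most $(2a/q)^2R^2/8$. All factors and their interpolants have modulus at most one, so the $n$ errors add. Together with $\|\tilde\mu\|\le2$, this gives (3). ∎

**Proof of Corollary 2.** In this proof, constants may depend on $n,\rho,\delta,\epsilon$.

*Upper bounds.* Inequality (3) with $a=4/\epsilon$ gives $\mathcal N\le CR^n$.

For $d<\infty$, use the Monte Carlo weights $\tilde\mu(\omega_j)/D$. With probability at least $1/2$, we have $D^{-1}\sum_j\|\omega_j\|\le2$, and then $\hat k_D-k$ is $6$-Lipschitz. Apply (4), with $p=d$, $V=4$, and $\tau=\epsilon/2$, on an $\epsilon/12$-net of $[-R,R]^n$ having at most $(CR)^n$ points. This gives $\mathcal N\le C\log(dR)$.

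*Lower bounds.* Let $D=\mathcal N(d,R)$. If $d\ge d_D$ and $R\ge R_D$, then the kernel $k^{(D)}\oplus k_0I$ contradicts Proposition 8. Hence $D\ge c\min\{\log d,R^n\}$. It remains to show that $D\ge c\log R$.

Compressing an approximation of $k_0I$ to a unit vector gives numbers $a_j\ge0$ such that $\sum_ja_je^{-i\langle\omega_j,x\rangle}$ is within $0.1$ of $k_0$ on $[-R,R]^n$. In particular, $\sum_ja_j\ge0.9$. By the Riemann–Lebesgue lemma, there is $r_0$ such that $|k_0(x)|\le0.1$ for $\|x\|\ge r_0$.

By the pigeonhole principle, some $x=(tr_0,0,\dots,0)$ with $1\le t\le6^D$ has every phase $\langle\omega_j,x\rangle$ within $\pi/3$ of $2\pi\mathbb Z$. At this point the approximation has real part at least $0.45$. The point must therefore lie outside $[-R,R]^n$, so $6^Dr_0>R$. ∎

### A.3 The upper bounds

The following lemma is the argument of König and Terhal (2008, Section III), in the form that we need.

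**Lemma 9.** *Let $B_1,\dots,B_p$ be Hermitian matrices with $\sum_i\|B_i\|_1\le1$. There are real numbers $Q_{ij}$ with $\sum_{i,j}|Q_{ij}|\le1$ such that, for all $c_i\in[-1,1]$, the matrix $F=\sum_ic_iB_i$ satisfies*
$$
\|F\|_1^2\le\sum_{i,j}Q_{ij}c_ic_j\le\|F\|_1.
$$

**Proof of Lemma 9.** Work on the range of $\sigma=\sum_i|B_i|$, and put $Q_{ij}=\operatorname{tr}(B_i\sigma^{-1/2}B_j\sigma^{-1/2})$. Splitting $B_i$ and $B_j$ into positive and negative parts gives
$$
|Q_{ij}|\le\operatorname{tr}(|B_i|\sigma^{-1/2}|B_j|\sigma^{-1/2}).
$$
These bounds sum to $\operatorname{tr}\sigma\le1$.

The quadratic form equals $\operatorname{tr}(F\sigma^{-1/2}F\sigma^{-1/2})$. It is at most $\|F\|_1$, because $-\sigma\le F\le\sigma$. It also equals $\|\sigma^{-1/4}F\sigma^{-1/4}\|_2^2$, and Hölder's inequality gives $\|F\|_1\le(\operatorname{tr}\sigma)^{1/2}\|\sigma^{-1/4}F\sigma^{-1/4}\|_2$. ∎

**Proof of Theorem 4.** *A scalar event.* Let $\rho_D$ be the empirical measure of the frequencies. Let $\mathcal C$ be the set of functions $\omega\mapsto\cos(\langle\omega,x\rangle+\varphi)$ with $x\in[-R,R]^n$ and $\varphi\in\mathbb R$. Put
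$$
\Delta=\sup_{x\in[-2R,2R]^n}\Big|\int e^{-i\langle\omega,x\rangle}d(\rho-\rho_D)\Big|,\qquad\Delta'=\sup_{f\in\operatorname{conv}\mathcal C}\int\max\{f,0\}\,d(\rho-\rho_D).
$$
By symmetrization and the scalar contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), both expectations are at most a constant times
$$
\mathbb E\sup_{x\in[-2R,2R]^n}\Big|\frac1D\sum_j\varepsilon_je^{-i\langle\omega_j,x\rangle}\Big|,
$$
where the $\varepsilon_j$ are independent random signs.

This cube has a $\sqrt{n/D}$-net with $\lceil2R\sqrt D\rceil^n$ points. Passing to the net costs at most $\sqrt{n/D}$ in expectation, since $\mathbf m_1=1$. The subgaussian maximal inequality on the net then bounds the expectation by $C\sqrt{n\log(2+RD)/D}$.

Changing one frequency changes $\Delta$ or $\Delta'$ by at most $2/D$. By the bounded differences inequality, $\Delta,\Delta'\le\eta$ with probability at least $1-\beta$. The rest of the proof is deterministic. The product formula for cosines gives
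$$
\Big|\int ff'\,d(\rho-\rho_D)\Big|\le\eta\qquad(f,f'\in\mathcal C). \tag{8}
$$

*Parts (i) and (ii).* Write $\tilde\mu=I+G$, and fix $t>0$. We claim that there are self-adjoint $G_j$ with $\|G_j\|\le t$ and
$$
\Big\|\int fG\,d\rho-\frac1D\sum_jf(\omega_j)G_j\Big\|\le\frac{\delta^2}{4t}+t\eta\qquad(f\in\mathcal C). \tag{9}
$$
The admissible tuples $(G_j)$ form a compact set in the weak operator topology. Inequality (9) is a family of closed conditions, one for each function $f$ and each unit vector. It therefore suffices to treat finitely many functions $f_1,\dots,f_p$ and a finite-dimensional $\mathcal H$.

By trace duality and the minimax theorem, the smallest achievable error in that case is
$$
\max_{\sum_i\|B_i\|_1\le1}\Big(\int\operatorname{tr}(FG)\,d\rho-t\int\|F\|_1\,d\rho_D\Big),\qquad F(\omega)=\sum_if_i(\omega)B_i,
$$
where the $B_i$ are Hermitian. Let $q=\sum_{i,j}Q_{ij}f_if_j$ be given by Lemma 9. Using that lemma and (8),
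$$
\begin{aligned}
\int\operatorname{tr}(FG)\,d\rho&\le\delta\int\|F\|_1\,d\rho\le\frac{\delta^2}{4t}+t\int q\,d\rho\\
&\le\frac{\delta^2}{4t}+t\eta+t\int q\,d\rho_D\le\frac{\delta^2}{4t}+t\eta+t\int\|F\|_1\,d\rho_D.
\end{aligned}
$$
This proves (9).

Set $A_j=(I+G_j)/D$. Applying (9) to the cosine and to the sine, and using $\Delta\le\eta$ for the identity term, gives
$$
\|\hat k_D-k\|_R\le\eta+\frac{\delta^2}{2t}+2t\eta.
$$
The choice $t=\delta/(2\sqrt\eta)$ proves (i). The choice $t=1$ makes every $A_j$ positive and proves (ii).

*Part (iii).* Fix $f_1,\dots,f_p\in\mathcal C$, and first consider a scalar function $g$ with $0\le g\le2$. Let $f$ range over the convex hull of the $\pm f_i$. The minimax theorem gives
$$
\min_{a\in[0,2]^D}\max_i\Big|\int f_ig\,d\rho-\frac1D\sum_ja_jf_i(\omega_j)\Big|=\max_f\Big(\int fg\,d\rho-2\int\max\{f,0\}\,d\rho_D\Big)\le2\eta. \tag{10}
$$

The operators $H_i=\int f_i\tilde\mu\,d\rho$ are self-adjoint. They commute, since they are linear combinations of values of $k$. For any $\tau>0$, the spectral theorem gives finitely many orthogonal projections $P_\alpha$ with sum $I$, and unit vectors $v_\alpha$ in their ranges, such that
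$$
\Big\|H_i-\sum_\alpha\langle v_\alpha,H_iv_\alpha\rangle P_\alpha\Big\|\le\tau\qquad\text{for all }i.
$$
Let $a^\alpha$ solve (10) for $g=\langle v_\alpha,\tilde\mu\,v_\alpha\rangle$, and put $A_j=D^{-1}\sum_\alpha a_j^\alpha P_\alpha$. Then $0\le A_j\le2I/D$, and
$$
\Big\|H_i-\sum_jf_i(\omega_j)A_j\Big\|\le2\eta+\tau.
$$
The same compactness argument removes $\tau$ and extends the bound to all of $\mathcal C$. Adding the cosine and sine errors proves (iii). ∎

**Proof of Corollary 5.** Let $G$ and $\hat G$ be the block Gram operators of $k$ and $\hat k_D$ on the data, divided by $l$. Then $G\ge0$ and $\|G-\hat G\|\le\epsilon$, so $\|(\hat G+\gamma)^{-1}\|\le2/\gamma$.

Let $r_x=l^{-1/2}[k(x-x_1),\dots,k(x-x_l)]$, and define $\hat r_x$ likewise. Then $\|r_x\|\le2$ and $\|r_x-\hat r_x\|\le\epsilon$. With $\mathbf u=\mathbf y/\sqrt l$, the exact solution is $f_\gamma(x)=r_x(G+\gamma)^{-1}\mathbf u$.

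For $\lambda\ne0$, the operator $AB+\lambda$ is invertible exactly when $BA+\lambda$ is, and then $(AB+\lambda)^{-1}A=A(BA+\lambda)^{-1}$. Take $A=J\hat\Phi_D(\mathbf x)$ and $B=\hat\Phi_D(\mathbf x)^*$. It follows that $\mathbf h$ exists and that $\hat\Phi_D(x)^*\mathbf h=\hat r_x(\hat G+\gamma)^{-1}\mathbf u$. Therefore
$$
f_\gamma(x)-\hat\Phi_D(x)^*\mathbf h=\big[r_x-\hat r_x+r_x(G+\gamma)^{-1}(\hat G-G)\big](\hat G+\gamma)^{-1}\mathbf u.
$$
Taking norms and using $\|\mathbf u\|\le\max_i\|y_i\|$ gives the stated bound. ∎
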